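\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Cavg}{C_{\mathrm{avg}}}
\newcommand{\Cocc}{C_{\mathrm{occ}}}
\newcommand{\Cdis}{C_{\mathrm{dis}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}~}

\title{Boundary-Invariant Batch Reinforcement Learning\\ with Optimal Dependence on the Horizon}
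\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{jiang2019} analyzed Fitted Q-Iteration under assumptions that do not depend on the agent-environment boundary, and obtained a loss quadratic in the horizon. We reduce this to the optimal linear dependence, with weaker assumptions and a stronger benchmark. The method that achieves the linear rate classically, minimax Bellman error minimization, is inconsistent here, because a boundary-invariant optimal value function need not exist. We show that an optimal greedy \emph{policy} does exist, and learn it by searching for a cycle of Bellman updates whose members recommend the same actions. The output is a single greedy policy under a mild condition, which holds when every state is reachable, and may be periodic otherwise. The exception is unavoidable: in general, every learner that outputs a stationary policy incurs a loss quadratic in the horizon.
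\end{abstract}

\section{Introduction}

Guarantees in batch reinforcement learning (RL) are usually phrased through $Q^\star$ and the Bellman operator. \citet{jiang2019} observed that these objects change when a pre-processing step is moved from the agent into the environment, although the learning problem stays the same. He proposed \emph{boundary-invariant} assumptions, which constrain only expectations under naturally occurring distributions. His main theorem bounds the loss of Fitted Q-Iteration (FQI), run for long enough, by $2H^2\sqrt{C\epsilon}$. Here $H=1/(1-\gamma)$ is the horizon, $C$ measures coverage, and $\epsilon$ is the regression error.

Under the stronger, classical assumption of pointwise Bellman completeness, the role of $H$ is now understood. \citet{xie2020} learn a greedy policy with loss linear in $H$, and \citet{xi2026} show that this is optimal.

Is the second factor of $H$ the price of boundary invariance?

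The classical method looks for a function that is close to its own Bellman update. Section~\ref{sec:example} gives a four-state problem that satisfies the boundary-invariant assumptions and has no such function. There the method chooses the wrong action even with infinite data. The example also refutes the fixed-point theorem on which the quadratic bound was built.

Our starting point is that the updates, though they may cycle forever, cannot keep changing the recommended action. All functions on a cycle have the same greedy action at every reachable state, and the resulting policy is optimal among those the class can express. This leads to the following answer.
\begin{itemize}
\item A new algorithm has loss at most $2H\sqrt{C\epsilon}$ under weaker assumptions than Jiang's (Theorem~\ref{thm:main}). It returns a single greedy policy whenever distinct greedy policies differ at some reachable state, and also under the classical assumptions. In the remaining cases it may return a periodic policy. A variant for logged data compares policies only on the sample (Theorem~\ref{thm:logged}).
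\item Periodic policies cannot be dispensed with. Under Jiang's assumptions alone, every learner with a stationary output has loss of order $H^2$, even if that output is stochastic and unrelated to the function class (Theorem~\ref{thm:lower}). No such separation exists under the classical assumptions.
\end{itemize}
We also give a valid proof of the original FQI bound (Theorem~\ref{thm:fqi}). Section~\ref{sec:discussion} discusses related results and limitations.

\section{Preliminaries}

\para{Markov Decision Processes}
We consider an MDP $(\Scal,\Acal,P,R,\gamma,d_0)$ with finite state and action spaces, rewards in $[0,\Rmax]$, and initial distribution $d_0$. Let $H=1/(1-\gamma)$ and $\Vmax=H\Rmax$. Time starts at $0$. The return of a possibly non-stationary policy is $v^\pi=\EE[\sum_{t\ge0}\gamma^tr_t]$. We write $d_t^\pi$ for the law of $(s_t,a_t)$, and $d^\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$ for the occupancy.

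\para{Value-function Approximation}
The learner has a finite class $\Fcal$ of functions $\Scal\times\Acal\to[0,\Vmax]$. For $f\in\Fcal$ let
\[
V_f(s)=\max_af(s,a),\qquad \gap_f(s,a)=V_f(s)-f(s,a),\qquad (\Tcal f)(s,a)=\EE[r+\gamma V_f(s')\mid s,a].
\]
The greedy policy of $f$ is $\pi_f$. Ties are always broken by one fixed order on $\Acal$. We write $\|f\|_\nu^2=\EE_\nu[f^2]$.

\para{Data and FQI}
The dataset $D$ consists of $n$ i.i.d.\ transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. Let $\Lcal_D(g;f)$ be the sample mean of $(g(s,a)-r-\gamma V_f(s'))^2$, and let $\Lcal_\mu(g;f)$ be its expectation. The \emph{excess risk} of $g$ as an update of $f$ is $\Lcal_\mu(g;f)-\min_{h\in\Fcal}\Lcal_\mu(h;f)$. FQI \citep{ernst2005} starts from any $f_0\in\Fcal$ and chooses $f_k$ to minimize $\Lcal_D(\cdot\,;f_{k-1})$.

\para{Admissibility}
As in \citet{jiang2019}, let $\Pi$ consist of the greedy policies of the functions $\max(f,f')$ with $f,f'\in\Fcal$. In particular, $\Pi$ contains every $\pi_f$. A policy is \emph{admissible} if it uses a predetermined member of $\Pi$ at each time step. The distributions $d_t^\pi$ of admissible policies, and their state marginals, are also called admissible. A state is \emph{reachable} if some admissible distribution gives it positive probability. Our benchmark is
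\[
v^\Pi=\sup\{v^\pi:\pi\text{ admissible}\}.
\]
The upper bounds below hold verbatim for any other set $\Pi$ of stationary policies that contains every $\pi_f$. One may shrink $\Pi$ to weaken the assumptions, or add a logging policy to it.

\section{Case Study: Learning without a Fixed Point}\label{sec:example}

\subsection{Boundary-Invariant Assumptions}

\begin{assumption}\label{asm:close}
There is a map $\Bcal:\Fcal\to\Fcal$ such that, for all $f,g\in\Fcal$ and all admissible $\nu$,
\begin{align}
\EE_\nu[\Bcal f]&=\EE_\nu[r+\gamma V_f(s')],\label{eq:mean}\\
\Lcal_\mu(g;f)-\Lcal_\mu(\Bcal f;f)&\ge\|g-\Bcal f\|_\mu^2.\label{eq:sq}
\end{align}
\end{assumption}

\begin{definition}[Coverage]
Let $C$, $\Cavg$ and $\Cocc$ be the least constants such that, for all $f,g\in\Fcal$,
\begin{align*}
\|f-g\|_\nu^2&\le C\,\|f-g\|_\mu^2&&\text{for all admissible }\nu,\\
(\EE_\nu[f-g])^2&\le\Cavg\|f-g\|_\mu^2&&\text{for all admissible }\nu,\\
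(\EE_{d^{\pi_h}}[f-g])^2&\le\Cocc\|f-g\|_\mu^2&&\text{for all }h\in\Fcal.
\end{align*}
\end{definition}

Jensen's inequality gives $\Cocc\le\Cavg\le C$. Coverage of occupancies comes from \citet{xie2020}, and coverage of means appears in \citet{song2023}. All these conditions use only plain expectations of rewards and of values of functions in $\Fcal$, which is Jiang's criterion for boundary invariance.

By \emph{Jiang's assumptions} we mean Assumption~\ref{asm:close} with equality in Eq.~\eqref{eq:sq}, together with $C<\infty$. Under them, his Theorem~8 states that $k$ updates of FQI yield
\begin{equation}\label{eq:old}
v^{\pi_{f_k}}\ge v^{\pi_{f^\star}}-\frac{2}{1-\gamma}\Big(\frac{\sqrt{C\epsilon}}{1-\gamma}+\gamma^k\Vmax\Big),
\end{equation}
where $\epsilon$ bounds the excess risk of each update. The function $f^\star$ is supplied by his Theorem~6, and is meant to satisfy $\|\Bcal f^\star-f^\star\|_\nu=0$ for all admissible $\nu$.

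Classical completeness, $\Tcal\Fcal\subseteq\Fcal$, is the special case $\Bcal=\Tcal$. In that case the linear rate is attained by MSBO \citep{antos2008,xie2020}, which is greedy with respect to a minimizer of $\Lcal_D(f;f)-\min_{g\in\Fcal}\Lcal_D(g;f)$.

\subsection{Illustration of the Obstacle}

In examples we take $\Rmax=1$ and use \emph{centered} rewards in $[-\frac12,\frac12]$ and functions in $[-\frac H2,\frac H2]$. Adding $\frac12$ to all rewards and $\frac H2$ to all functions restores the standard ranges. This changes no residual, greedy policy or difference of returns.

\begin{proposition}\label{prop:example}
For every $\gamma\in[\frac12,1)$ there is a problem that satisfies Jiang's assumptions with $C\le6$, has only reachable states, and contains no $f^\star$ as above. With infinite data, MSBO loses $\gamma/2$ against the best greedy policy in this problem.
\end{proposition}

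\begin{proof}
The states are $x_\zeta,y_\zeta$ for $\zeta=\pm1$, and the actions are $0,1$. The process starts at $x_\zeta$ with $\zeta$ uniform, moves to $y_\zeta$, and stays there. With $\tau=\gamma/2$, the reward is $-\tau a$ at $x_\zeta$ and zero at $y_\zeta$. Let $\mu$ be $d_0$ with uniform actions. The class is $\{f_+,f_-,g\}$, where
\[
f_\pm(x_\zeta,a)=\tau(\pm\zeta-a),\qquad f_\pm(y_\zeta,a)=\mp\zeta/2,\qquad g(x_\zeta,a)=\tau a,\qquad g(y_\zeta,a)=-\zeta/2 .
\]
Set $\Bcal f_\pm=f_\mp$ and $\Bcal g=f_-$. At the states $x_\zeta$ this map agrees with $\Tcal$. That gives equality in Eq.~\eqref{eq:sq}, and Eq.~\eqref{eq:mean} at time $0$. At later times both sides of Eq.~\eqref{eq:mean} vanish, because $\zeta$ is uniform.

We have $\|f_+-f_-\|_\mu^2=4\tau^2$ and $\|g-f_\pm\|_\mu^2=3\tau^2$. These are positive, so Eq.~\eqref{eq:sq} determines $\Bcal$ uniquely. Any two of the functions differ by at most $4\tau$ pointwise, so $C\le16/3$. Since $\mu$ is a mixture of admissible distributions and $\|f-\Bcal f\|_\mu>0$ for every $f$, no $f^\star$ exists. The population objective of MSBO is $\|f-\Bcal f\|_\mu^2$, which is minimized only by $g$. The policy $\pi_g$ takes action $1$ at $x_\zeta$ and loses $\tau$.
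\end{proof}

Thus Theorem~6 of \citet{jiang2019} is false as stated. The proof of the contraction lemma behind it applies the squared-loss identity under $\nu$, whereas the identity is assumed only under $\mu$. Our analysis uses neither a contraction nor a fixed point.

\section{Boundary-Invariant Analysis with Linear Horizon}\label{sec:main}

The proofs for this section are in Appendix~\ref{app:upper}.

\subsection{An Optimal Policy Exists}

Since $\Fcal$ is finite, $\Bcal$ has a cycle: a sequence $(f_j)$, indexed modulo some $L\ge1$, with $f_{j+1}=\Bcal f_j$. Its members may be far apart, but they behave identically.

\begin{theorem}\label{thm:cycle}
Suppose Eq.~\eqref{eq:mean} holds, and let $(f_j)$ be a cycle of $\Bcal$. Then $\pi_{f_i}(s)=\pi_{f_j}(s)$ for all $i,j$ and all reachable $s$. Moreover, $v^{\pi_{f_j}}=v^\Pi$ for every $j$.
\end{theorem}

The hypothesis concerns only averages, and yet the conclusion holds state by state. The reason is that $\gap_{f_j}$ is nonnegative, so it vanishes pointwise once its mean is shown to be zero. Because the theorem says nothing about unreachable states, the following notion will matter.

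\begin{definition}
The class $\Fcal$ has a \emph{hidden disagreement} if two of its greedy policies are distinct but coincide on all reachable states.
\end{definition}

In particular, there is no hidden disagreement when every state is reachable.

\subsection{Algorithm}

Fix $\delta\in(0,1)$, and let $\iota=\ln(|\Fcal|^2/\delta)$ and $\alpha=6\Vmax^2\iota/n$. The algorithm, which we call \emph{Fitted Q-Cycle} (FQC), has three steps.
\begin{enumerate}
\item Form the directed graph $G$ on $\Fcal$ with an edge $f\to g$ whenever
\[
\Lcal_D(g;f)\le\min_{h\in\Fcal}\Lcal_D(h;f)+\alpha .
\]
\item Call a cycle of $G$ \emph{unanimous} if its members all have the same greedy policy. Self-loops count as cycles. If there is a unanimous cycle, return its greedy policy.
\item Otherwise take any cycle $g_0\to g_1\to\dots\to g_L=g_0$. One exists because every vertex has an outgoing edge. Return the periodic policy that uses $\pi_{g_{-t}}$ at time $t$, with indices modulo $L$.
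\end{enumerate}
MSBO essentially looks for a self-loop. Step~2 lets the values change along a cycle, provided the actions do not. Step~3 uses the reverse-order policy of \citet{scherrer2012}.

Call $G$ \emph{$\epsilon$-accurate} if it contains every edge $f\to\Bcal f$, and each of its edges has excess risk at most $\epsilon$. This holds at the usual rate for least squares.

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{asm:close}, with probability at least $1-\delta$, the graph $G$ is $\epsilon_n$-accurate for $\epsilon_n=24\Vmax^2\iota/n$.
\end{lemma}

\subsection{Guarantees}

\begin{theorem}[Main result]\label{thm:main}
Suppose Assumption~\ref{asm:close} holds and $G$ is $\epsilon$-accurate. Then the output $\hat\pi$ of FQC satisfies
\[
v^{\hat\pi}\ge v^\Pi-\frac{2\sqrt{\Cavg\,\epsilon}}{1-\gamma}.
\]
If $\Fcal$ has no hidden disagreement, or if $\Bcal$ has a fixed point, then $\hat\pi$ is the greedy policy of a single member of $\Fcal$, and
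\[
v^{\hat\pi}\ge v^\Pi-\frac{2\sqrt{\Cocc\,\epsilon}}{1-\gamma}.
\]
\end{theorem}

\para{Comparison to Eq.~\eqref{eq:old}}
The theorem removes a factor of $H$ from the loss, and hence $H^2$ from the sample complexity. It also uses smaller coverage constants, relaxes the squared-loss identity to an inequality, and competes with every admissible policy. By Lemma~\ref{lem:conc}, $96\,\Cavg H^2\iota/\varepsilon^2$ samples suffice for loss $\varepsilon\Vmax$.

\para{Comparison to Classical Guarantees}
Under classical completeness, $Q^\star$ belongs to the finite class $\Fcal$ and is a fixed point, and $v^\Pi$ is the optimal return. Also, $\Cocc\le\max_f\|d^{\pi_f}/\mu\|_\mu^2$ by Cauchy--Schwarz. So the second bound contains, up to a constant, the MSBO guarantee of \citet{xie2020} for a complete class. It extends that guarantee to problems such as Proposition~\ref{prop:example}, where MSBO fails.

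The rate is optimal in $H$, $\varepsilon$ and $\delta$. \citet[Theorem~2]{xi2026} show that $\Omega(H^2\ln(1/\delta)/\varepsilon^2)$ samples are necessary for $\gamma\ge\frac12$ and small enough $\varepsilon,\delta$, even if the output may be non-stationary. Their instances have a complete class of two functions and density ratios at most $6$, so they satisfy our assumptions with $C\le6$.

\para{Logged Data}
States logged by an admissible policy are reachable. It then suffices to check unanimity on the sample, whether or not there are hidden disagreements. Let $\Cdis$ be the least constant such that, for all $f,g\in\Fcal$,
\[
\Pr\nolimits_{d^{\pi_f}}[\pi_f(s)\ne\pi_g(s)]\le\Cdis\Pr\nolimits_\mu[\pi_f(s)\ne\pi_g(s)].
\]

\begin{theorem}\label{thm:logged}
Suppose Assumption~\ref{asm:close} holds and $\mu$ is supported on reachable states. With probability at least $1-2\delta$, the graph $G$ has a cycle whose greedy policies agree at the state $s$ of every transition in $D$, and every member $g$ of every such cycle satisfies
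\[
v^{\pi_g}\ge v^\Pi-\frac1{1-\gamma}\Big(2\sqrt{\Cocc\,\epsilon_n}+\frac{\Cdis\Vmax\,\iota}{n}\Big).
\]
\end{theorem}

If $\nu/\mu\le C_\infty$ for all admissible $\nu$, then both coverage constants are at most $C_\infty$. The last term is then of lower order.

\para{The Original Algorithm}
Eq.~\eqref{eq:old} remains true once its benchmark is replaced by $v^\Pi$. This is the case $m=1$ of the next result, which is the boundary-invariant form of Theorem~2 of \citet{scherrer2012}.

\begin{theorem}\label{thm:fqi}
Suppose Assumption~\ref{asm:close} holds and each update in $f_0,\dots,f_k\in\Fcal$ has excess risk at most $\epsilon$. For $1\le m\le k$, the policy $\hat\pi$ that repeats $\pi_{f_k},\dots,\pi_{f_{k-m+1}}$ satisfies
\[
v^{\hat\pi}\ge v^\Pi-\frac2{1-\gamma^m}\Big(\frac{\sqrt{\Cavg\,\epsilon}}{1-\gamma}+\gamma^k\Vmax\Big).
\]
\end{theorem}

\section{Necessity of Non-Stationary Policies}

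By Theorem~\ref{thm:cycle}, some greedy policy always attains $v^\Pi$. One might therefore hope that a better algorithm could do without Step~3. It cannot.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge20$, $C_0\ge4\cdot10^4$ and $n\ge C_0H^4$. There are a class $\Fcal$ with $|\Fcal|\le2H$, a distribution $\mu$, and a finite family of MDPs with common $\Scal,\Acal,d_0$, such that:
\begin{enumerate}
\item In every member, Jiang's assumptions hold with $C\le C_0$, and $\mu$ is admissible.
\item For every learner that outputs a stationary policy $\hat\pi:\Scal\to\Delta(\Acal)$, there is a member on which, with probability at least $1/32$,
\[
v^\Pi-v^{\hat\pi}\ge\frac{c\,\Vmax}{(1-\gamma)^2}\sqrt{\frac{C_0}{n}} .
\]
\end{enumerate}
The learner may be randomized and may know the family.
\end{theorem}

On the same family, FQC loses $O(H\Vmax\sqrt{C_0\ln(H/\delta)/n})$. Stationarity therefore costs a full factor of $H$, up to a logarithm. The theorem also shows that the rate in Eq.~\eqref{eq:old} is essentially the best possible for stationary outputs under Jiang's assumptions alone.

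The proof is in Appendix~\ref{app:lower}. There are two hypotheses that the data cannot tell apart, and each has its own region of states. In each region, the functions favored by the wrong hypothesis oscillate. Following one of them at all times is costly, while following them in turn is not. A stationary learner would like to use, in each region, the function that is right for it. Additional MDPs, which generate the same data, penalize exactly this combination.

\section{Further Discussions}\label{sec:discussion}

\subsection{Stationary and Periodic Policies}
\citet{scherrer2012} show that the quadratic bound is tight for approximate value iteration with adversarial errors. \citet{xi2026} show the same for FQI with sampling errors. Both results concern a particular algorithm, and under completeness MSBO avoids the extra factor with a stationary output. Theorem~\ref{thm:lower} applies to all learners.

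Non-stationary policies can also outperform memoryless ones under partial observability \citep{singh1994}. That gap comes from what the policies can represent. Ours is statistical, since a stationary greedy policy attains the benchmark.

\subsection{Other Relaxations of Completeness}
Completeness can be traded for realizability with stronger coverage \citep{xie2021}, or for realizability with a bound on the relative incompleteness \citep{zanette2023}. Assumption~\ref{asm:close} does not imply realizability, as Proposition~\ref{prop:example} shows. The averaged Bellman equation in Eq.~\eqref{eq:mean} goes back to \citet{jiang2017}.

\subsection{Limitations}
FQC enumerates pairs of functions, and Step~2 compares greedy policies on all states. Theorem~\ref{thm:logged} removes the second requirement but not the first. We do not know whether the stationary guarantee can be obtained from a small number of regression calls. Theorem~\ref{thm:cycle} also uses Eq.~\eqref{eq:mean} exactly, and we have not determined how the stationary guarantee degrades when that equation holds only approximately.

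Finally, one could strengthen Jiang's assumptions by imposing the squared-loss identity under every admissible distribution. Our upper bounds would still apply. Proposition~\ref{prop:example} and Theorem~\ref{thm:lower} concern the assumptions as published.

\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:upper}

For a state distribution $\eta$, let $v^\sigma(\eta)$ be the return of the policy $\sigma$ started from $\eta$. Let $W(\eta)$ be the supremum of this return over admissible $\sigma$, so that $v^\Pi=W(d_0)$.

Run $\sigma$ from $\eta$, and let $\nu_t$ be the law of $(s_t,a_t)$. For any $h_0,\dots,h_m\in\Fcal$,
\begin{equation}\label{eq:tele}
\EE_\eta[V_{h_0}]-\EE\Big[\sum_{t<m}\gamma^tr_t+\gamma^mV_{h_m}(s_m)\Big]
=\sum_{t<m}\gamma^t\,\EE_{\nu_t}\big[\gap_{h_t}+(h_t-\Tcal h_{t+1})\big].
\end{equation}
Indeed, the $t$-th expectation on the right equals $\EE[V_{h_t}(s_t)-r_t-\gamma V_{h_{t+1}}(s_{t+1})]$, and the sum telescopes. This is a time-varying form of the identities in \citet{jiang2017} and \citet{xie2020}. For an infinite sequence $(h_t)$ we may let $m\to\infty$, and the left side becomes $\EE_\eta[V_{h_0}]-v^\sigma(\eta)$. If $\eta$ and $\sigma$ are admissible, then so is every $\nu_t$, by concatenating policies.

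\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Fix admissible $\eta$ and $\sigma$, and apply Eq.~\eqref{eq:tele} with $h_t=f_{j-t}$. Since $h_t=\Bcal h_{t+1}$, Eq.~\eqref{eq:mean} removes the residual terms and leaves
\begin{equation}\label{eq:slack}
\EE_\eta[V_{f_j}]-v^\sigma(\eta)=\sum_{t\ge0}\gamma^t\,\EE_{\nu_t}[\gap_{f_{j-t}}].
\end{equation}
The right side is nonnegative, and it is zero for $\sigma^j:=(\pi_{f_j},\pi_{f_{j-1}},\dots)$. Hence, for every $j$,
\[
\EE_\eta[V_{f_j}]=W(\eta)=v^{\sigma^j}(\eta).
\]
Now take $\sigma=\sigma^i$ in Eq.~\eqref{eq:slack}. The left side is $W(\eta)-W(\eta)=0$. As in complementary slackness, each nonnegative term on the right must vanish. The term $t=0$ shows that $\pi_{f_i}(s)$ maximizes $f_j(s,\cdot)$ for every $s$ in the support of $\eta$. So $\pi_{f_j}(s)$ comes no later than $\pi_{f_i}(s)$ in the tie-breaking order. Exchanging $i$ and $j$ shows that the two actions are equal. Since $\eta$ was arbitrary, this covers all reachable states.

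Started from $d_0$, the policy $\sigma^j$ visits only reachable states, where it agrees with $\pi_{f_j}$. Therefore $v^{\pi_{f_j}}=v^{\sigma^j}=v^\Pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We follow the usual fast-rate argument \citep[e.g.,][]{chen2019}, with Eq.~\eqref{eq:sq} in place of completeness. Fix $f,g\in\Fcal$. Let $Y=r+\gamma V_f(s')\in[0,\Vmax]$ and
\[
Z=(g(s,a)-Y)^2-((\Bcal f)(s,a)-Y)^2 .
\]
Then $|Z|\le\Vmax^2$, and Eq.~\eqref{eq:sq} gives $\EE Z^2\le4\Vmax^2\|g-\Bcal f\|_\mu^2\le4\Vmax^2\,\EE Z$. The same equation shows that $\EE Z\ge0$ is the excess risk of $g$ as an update of $f$.

Let $\hat Z$ be the sample mean of $Z$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all pairs $(f,g)$ satisfy
\[
\EE Z-\hat Z\le\sqrt{\frac{8\Vmax^2\,\iota\,\EE Z}{n}}+\frac{4\Vmax^2\iota}{3n}\le\frac12\EE Z+\alpha .
\]
In particular $\hat Z\ge-\alpha$ for every $g$, so $f\to\Bcal f$ is an edge. If $f\to g$ is an edge, then $\hat Z\le\alpha$, and so $\EE Z\le4\alpha=\epsilon_n$.
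\end{proof}

The remaining proofs share one estimate. Suppose $g$ has excess risk at most $\epsilon$ as an update of $f$. Then $\|g-\Bcal f\|_\mu^2\le\epsilon$ by Eq.~\eqref{eq:sq}. By Eq.~\eqref{eq:mean}, the functions $g-\Tcal f$ and $g-\Bcal f$ have the same mean under every admissible distribution, and hence under every mixture of them. Thus, for admissible $\nu$ and $h\in\Fcal$,
\begin{equation}\label{eq:edge}
|\EE_\nu[g-\Tcal f]|\le\sqrt{\Cavg\,\epsilon},\qquad
|\EE_{d^{\pi_h}}[g-\Tcal f]|\le\sqrt{\Cocc\,\epsilon}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(g_j)$ be any cycle of $G$, of length $L$.

\emph{Periodic output.} Apply Eq.~\eqref{eq:tele} with $\eta=d_0$ and $h_t=g_{-t}$. Each $h_{t+1}\to h_t$ is an edge, and gaps are nonnegative. So Eq.~\eqref{eq:edge} gives
\[
v^\sigma\le\EE_{d_0}[V_{g_0}]+H\sqrt{\Cavg\,\epsilon}
\]
for every admissible $\sigma$. For the policy in Step~3 the gaps vanish, so its return is at least $\EE_{d_0}[V_{g_0}]-H\sqrt{\Cavg\,\epsilon}$. This proves the first bound when Step~3 is used.

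\emph{Stationary output.} Define
\[
\bar V=\frac1L\sum_jV_{g_j},\qquad \overline{\gap}=\frac1L\sum_j\gap_{g_j},\qquad \bar e=\frac1L\sum_j(g_j-\Tcal g_{j-1}).
\]
Let $\pi$ be the greedy policy of any member of $\Fcal$. Apply Eq.~\eqref{eq:tele} to $\pi$ with $h_t=g_{j-t}$, and average over $j$. The distributions $\nu_t$ do not depend on $j$, and the averaged integrand does not depend on $t$. Hence
\[
\EE_{d_0}[\bar V]-v^\pi=H\,\EE_{d^\pi}\big[\,\overline{\gap}+\bar e\,\big],
\]
where $|\EE_{d^\pi}[\bar e]|\le\sqrt{\Cocc\,\epsilon}$ by Eq.~\eqref{eq:edge}. Use this identity for $\pi_{g_0}$, and again for a greedy policy that attains $v^\Pi$, which exists by Theorem~\ref{thm:cycle}. Subtracting, and using $\overline{\gap}\ge0$, gives
\begin{equation}\label{eq:stationary}
v^\Pi-v^{\pi_{g_0}}\le H\Big(2\sqrt{\Cocc\,\epsilon}+\EE_{d^{\pi_{g_0}}}\big[\,\overline{\gap}\,\big]\Big).
\end{equation}
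For a unanimous cycle the last expectation is zero. So any output of Step~2 satisfies the second bound, and therefore also the first.

\emph{When Step~2 applies.} Every cycle of $\Bcal$ is a cycle of $G$. If there is no hidden disagreement, such a cycle is unanimous by Theorem~\ref{thm:cycle}. A fixed point of $\Bcal$ gives a self-loop, which is always unanimous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logged}]
Work on the event of Lemma~\ref{lem:conc}. The sampled states are reachable, so by Theorem~\ref{thm:cycle} any cycle of $\Bcal$ has the required property.

Two fixed policies that disagree with $\mu$-probability greater than $\iota/n$ agree on the whole sample with probability at most $e^{-\iota}$. By a union bound, with probability at least $1-\delta$ this happens for no pair of greedy policies. Now take any cycle that is unanimous on the sample, and index it so that $g_0=g$. For each $j$,
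\[
\EE_{d^{\pi_g}}[\gap_{g_j}]\le\Vmax\Pr\nolimits_{d^{\pi_g}}[\pi_g(s)\ne\pi_{g_j}(s)]\le\frac{\Cdis\Vmax\,\iota}{n}.
\]
Substitute this into Eq.~\eqref{eq:stationary}, which holds for every cycle of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fqi}]
Let $\beta=\sqrt{\Cavg\,\epsilon}$, and fix an admissible $\eta$. Apply Eq.~\eqref{eq:tele} for $i$ steps with $h_t=f_{i-t}$. Replacing the terminal value by the true continuation changes the left side by at most $\gamma^i\Vmax$. The gaps are nonnegative for every admissible $\sigma$, and they vanish if $\sigma$ begins with $\pi_{f_i},\dots,\pi_{f_1}$. With Eq.~\eqref{eq:edge}, this gives
\[
|\EE_\eta[V_{f_i}]-W(\eta)|\le H\beta+\gamma^i\Vmax\qquad(0\le i\le k).
\]
Run one period of $\hat\pi$ from $\eta$. Let $J$ be the expected discounted reward of that period, and let $\eta'$ be the final state distribution, which is admissible. Eq.~\eqref{eq:tele} gives
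\[
\EE_\eta[V_{f_k}]-J-\gamma^m\EE_{\eta'}[V_{f_{k-m}}]\le(1-\gamma^m)H\beta .
\]
Combining this with the previous display for $i=k$ and $i=k-m$, we obtain
\[
W(\eta)-J-\gamma^mW(\eta')\le2(H\beta+\gamma^k\Vmax).
\]
Start at $d_0$, and sum over successive periods with weights $1,\gamma^m,\gamma^{2m},\dots$. The left sides telescope to $v^\Pi-v^{\hat\pi}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use centered rewards and functions with $\Rmax=1$, so that $\Vmax=H$. Set
\[
K=\lfloor H/10\rfloor,\quad N=4K,\quad \omega=\frac{4\cdot10^4}{C_0},\quad \kappa=\frac1{\sqrt{8n\omega}},\quad u=\frac{\kappa H}8,\quad \lambda=uN^2 .
\]
Then $K\ge\max\{2,H/20\}$, $2N+2\le H$, $\omega\le1$, $\kappa\le\frac12$, and
\begin{equation}\label{eq:unit}
u=\frac{H}{1600\sqrt8}\sqrt{\frac{C_0}n}\le\frac1{4500H}.
\end{equation}
We repeatedly use that $\gamma^{-k}\le4$ for $0\le k\le H$.

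\subsection{Indices}

Both the functions and the actions are indexed by $\Theta=\{-N-1,\dots,N+1\}\times\{0,1\}$. Note that $|\Theta|=4N+6\le2H$. For $\theta=(i,j)$, let $\bar\imath$ be $i$ clipped to $[-N,N]$. Define
\[
B_b\theta=(\bar\imath+b,\,1-j)\quad(b\in\{-1,0,1\}),\qquad
\ell_b(\theta)=N-b\,\bar\imath\quad(b=\pm1).
\]
The hypothesis is a sign $b=\pm1$. We have $\ell_b(B_b\theta)=(\ell_b(\theta)-1)_+$ and $\ell_1(\theta)+\ell_{-1}(\theta)=2N$. The two indices with $i=b(N+1)$ form a cycle of $B_b$, and every orbit enters this cycle within $2N+1$ steps. Let $\theta_b=(b(N+1),0)$.

Put $z_\theta=i+4(N+1)j$ and $\rho(\theta,\theta')=|z_\theta-z_{\theta'}|$. If $j=j'$, then $\rho=|i-i'|$. If $j\ne j'$, then $2(N+1)\le\rho\le6(N+1)$. The maps $B_b$ do not increase $|i-i'|$, and they preserve whether $j=j'$. So every composition of them multiplies $\rho$ by at most $3$. We call a function $h$ on $\Theta$ \emph{$L$-smooth} if $|h(\theta)-h(\theta')|\le Lu\,\rho(\theta,\theta')$ for all $\theta,\theta'$.

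\subsection{Core States}

We first define core states and functions $q_\theta$ on them. Write $V_\theta=\max_aq_\theta(\cdot,a)$, and write actions as $a=(a_1,a_2)\in\Theta$.

\para{Ladders}
For each sign $b$ there are states $(b,t,p)$ with $0\le t<2N$ and $p\in\{0,1\}$. We say that $a$ \emph{errs} at such a state if $a_2\ne p$. By default, action $a$ gives reward $-u\gamma^{-t}t\,\Ind[a_2\ne p]$ and leads to $(b,t+1,1-a_2)$. The last layer leads to an absorbing state where rewards and functions are zero. Costs that grow along a chain also drive the example in \citet[Section~3]{scherrer2012}.

With $\theta=(i,j)$ and $\ell=\ell_b(\theta)$, define
\[
q_\theta((b,t,p),a)=-u\gamma^{-t}\Big(t\,\Ind[a_2\ne p]+\min\{t+1,(\ell-t)_+\}\,\Ind[a_2\ne j]\Big).
\]
Maximizing over $a$ gives
\[
V_\theta(b,t,p)=-u\gamma^{-t}\min\{t,(\ell-t)_+\}\,\Ind[p\ne j].
\]
This expression vanishes at $t=0$ and at $t=2N$. Substituting it at layer $t+1$ shows that, under the default dynamics, the Bellman update of $q_\theta$ equals $q_{B_b\theta}$ on ladder $b$. Each value $q_\theta((b,t,p),a)$ is $4$-smooth in $\theta$, and hence so is $V_\theta(b,t,p)$. The greedy actions satisfy
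\begin{equation}\label{eq:greedy}
a_2=j\ \text{ if }\ell\ge N\text{ and }t<2K,\qquad\qquad a_2=p\ \text{ if }\ell=0\text{ and }t\ge1 .
\end{equation}
For the first claim, note that $\ell-t\ge t+1$, so the second penalty exceeds the first.

\para{The Declaration State}
Let $\theta^\flat=(i,0)$ if $|i|=N+1$, and $\theta^\flat=\theta$ otherwise. There is one state $o$, shared by both signs, with
\[
q_\theta(o,a)=-u\,\Ind[a\ne\theta^\flat].
\]
This is $1$-smooth. The greedy action is $\theta^\flat$, and $V_\theta(o)=0$.

\para{Lines}
Fix $b$, and let $h:\Theta\to\mathbb R$ take a single value $h^\circ$ on the cycle of $B_b$. The \emph{line for $h$} has states $0,1,\dots,2N+1$. They are traversed in order whatever the actions, and the last one is absorbing. Every reward is $(1-\gamma)h^\circ$, so the return from any of these states is $h^\circ$. Define
\[
q_\theta(k,a)=h^\circ+\gamma^{-k}\big(h(B_b^k\theta)-h^\circ\big).
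\]
This equals $h(\theta)$ at $k=0$ and $h^\circ$ at $k=2N+1$. Direct substitution shows that the Bellman update of $q_\theta$ equals $q_{B_b\theta}$ along the whole line.

\subsection{The Family of MDPs}

For each sign $b$ there are one \emph{main} MDP and $2(K-1)$ \emph{test} MDPs. The main MDP enters the core at $(b,0,0)$ and uses the default dynamics.

There is a test MDP for each $x=(b,t,p)$ with $K\le t\le2K-2$. Let $x'=(b,t+1,1-p)$, which is the default successor of $x$ when the action does not err. Let $k_x(\theta)\in\{0,1,2\}$ count the states among $x,x'$ at which the greedy action of $q_\theta$ errs. By Eq.~\eqref{eq:greedy},
\begin{equation}\label{eq:count}
k_x(\theta)=1\ \text{ if }\ell_b(\theta)\ge N,\qquad\qquad k_x(\theta)=0\ \text{ if }\ell_b(\theta)=0 .
\end{equation}
Since $\ell_b(\theta)\in\{0,2N\}$ when $|i|=N+1$, it follows that $k_x(\theta^\flat)=k_x(\theta)$ for all $\theta$. Define the bonuses
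\[
e(s,a)=\lambda\,\Ind[a\text{ errs at }s]\quad(s\in\{x,x'\}),\qquad\qquad e(o,a)=-\lambda\,k_x(a).
\]
Under the greedy policy of any $q_\theta$, the three bonuses sum to $\lambda k_x(\theta)-\lambda k_x(\theta^\flat)=0$.

The test MDP enters the core uniformly at one of four states: $x$, $x'$, $o$, and the first state of the line for $\theta\mapsto-V_\theta(x)-V_\theta(x')$. At $s\in\{x,x',o\}$, action $a$ gives reward zero and leads to the first state of the line for
\[
\theta\mapsto\gamma^{-1}\big(q_{B_b\theta}(s,a)+e(s,a)\big).
\]
All these functions are constant on the cycle of $B_b$, as a line requires. At these three states the Bellman update of $q_\theta$ is $q_{B_b\theta}+e$. In both kinds of MDP, $V_\theta$ has mean zero under the entry distribution, for every $\theta$.

All MDPs share one core state space, which contains both ladders, the state $o$, and all these lines. The functions $q_\theta$ do not depend on the MDP. Dynamics left unspecified are at unreachable states and may be chosen arbitrarily.

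Every $q_\theta(s,a)$ is $96$-smooth. For the first kind of line, the factors are $4$ from discounting, $3$ from $B_b^k$, and $8$ from the two values of $V_\theta$. For the second kind they are $4$ from $\gamma^{-k-1}$, $3$ from $B_b^{k+1}$, and $4$ from $q$.

\para{Random Signs}
The actual state is a core state $s$ together with a uniform sign $\xi$, drawn afresh at each step. Define
\[
f_\theta((s,\xi),a)=q_\theta(s,a)+100\,u\,\xi z_\theta .
\]
The added term does not affect the greedy action of $f_\theta$. By smoothness, of two distinct functions the one with the larger $\xi z_\theta$ is larger at every $(s,a)$. Consequently, for fixed $\xi$, \emph{each policy in $\Pi$ acts as the greedy policy of one $q_\theta$ on all core states}.

\para{The First Two Steps}
The initial state is $y\in\{-1,0,1\}$, where each of $\pm1$ has probability $\omega/2$. The next state is $(y,w)$, where $w\in\{-1,1\}$ and $\EE[w\mid y]=b\kappa y$. The core is entered at time $2$. In the first two steps, rewards are zero and actions have no effect. Define
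\[
f_\theta(y,a)=u\,yz_\theta,\qquad\qquad f_\theta((y,w),a)=\gamma^{-1}u\,\big(yz_{B_0\theta}+w/\kappa\big).
\]
Finally, let $\Fcal=\{f_\theta:\theta\in\Theta\}$, and let $\mu$ be $d_0$ paired with the first action in the tie-breaking order. This $\mu$ is admissible.

\subsection{Verifying the Assumptions}

\para{Ranges}
The term containing $w$ has size $H/(8\gamma)\le H/4$. Terms containing $z$ have size at most $250uH$, and ladder values at most $8uH$. On a line, $|h^\circ|\le2uH^2$, and smoothness gives $|q_\theta-h^\circ|\le288uH$. So apart from the $w$ term, each function has size at most $30uH^2$, which is below $H/4$ by Eq.~\eqref{eq:unit}. Rewards have size at most $4uH<\frac12$.

\para{Coverage}
We have $\|f_\theta-f_{\theta'}\|_\infty\le200u\,\rho(\theta,\theta')$ and $\|f_\theta-f_{\theta'}\|_\mu^2=\omega u^2\rho(\theta,\theta')^2$. Hence $C\le200^2/\omega=C_0$.

\para{Assumption~\ref{asm:close}}
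In an MDP with sign $b$, set $\Bcal f_\theta=f_{B_b\theta}$. At time $0$,
\[
(\Tcal f_\theta)(y,a)=uy\,(z_{B_0\theta}+b)=f_{B_b\theta}(y,a).
\]
This gives Eq.~\eqref{eq:mean} at time $0$. By the bias-variance decomposition, it also gives equality in Eq.~\eqref{eq:sq}.

At time $1$, both sides of Eq.~\eqref{eq:mean} vanish. The left side does because $\EE y=\EE w=0$. The right side does because $\xi$ and $V_\theta$ have mean zero at entry.

At later times the terms containing $\xi$ have mean zero, so it suffices to consider $q_\theta$. Its update equals $q_{B_b\theta}$ at every reachable core state, except at $x,x',o$ in a test MDP. Those states occur only at time $2$, with equal probabilities and independently of $\xi$. Given $\xi$, a policy in $\Pi$ is greedy for a single function at all three, so the bonuses cancel. Thus Eq.~\eqref{eq:mean} holds for every admissible distribution.

\subsection{The Loss of a Stationary Policy}

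In the main MDP, the greedy policy of $f_{\theta_b}$ never pays a penalty. In a test MDP, the return after taking $a$ at $s\in\{x,x',o\}$ is $q_{\theta_b}(s,a)+e(s,a)$, where $q_{\theta_b}(s,a)\le0$ with equality at the greedy action. The fourth entry state has return zero. So in both cases that greedy policy has return zero, and $v^\Pi\ge0$.

Fix any stationary policy $\pi$. Averaging over the fresh sign $\xi$ turns it into a stationary policy on core states with the same return. Let $m(s)$ be its probability of erring at the ladder state $s$. Because $\ell_1+\ell_{-1}=2N$, we can choose a sign $b=\hat b(\pi)$ with
\[
\Pr\nolimits_{a\sim\pi(o)}[\ell_b(a)\ge N]\ge\tfrac12 .
\]
Consider the MDPs with this sign. By Eq.~\eqref{eq:count}, the loss in the test MDP for $x$ is at least
\begin{equation}\label{eq:testloss}
\frac{\gamma^2\lambda}4\Big(\EE_{a\sim\pi(o)}[k_x(a)]-m(x)-m(x')\Big)\ge\frac{\gamma^2\lambda}4\Big(\frac12-m(x)-m(x')\Big).
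\end{equation}
Call a layer $t\in\{K,\dots,2K-2\}$ \emph{light} if $m(x)+m(x')\le\frac14$ for at least one of its two states $x$. Set $\Gamma=\gamma^2uK(K-1)/32$.

\emph{Case 1: at least half of the layers are light.} By Eq.~\eqref{eq:testloss}, at least a quarter of the test MDPs have loss at least $\gamma^2\lambda/16=\gamma^2uK^2\ge\Gamma$.

\emph{Case 2: more than half of the layers are not light.} In the main MDP, let $p_t$ be the probability of erring at layer $t$. Starting from a state $x$ in layer $t$, the probability of erring at least once in layers $t$ and $t+1$ is
\[
m(x)+(1-m(x))\,m(x')\ge\tfrac12\big(m(x)+m(x')\big).
\]
So $p_t+p_{t+1}\ge\frac18$ whenever $t$ is not light. Summing over those layers gives $\sum_{t=K}^{2K-1}p_t\ge(K-1)/32$. The loss in the main MDP is therefore at least $\gamma^2u\sum_tt\,p_t\ge\Gamma$.

\para{Conclusion}
Draw $b$ uniformly. Then choose the main MDP with probability $\frac12$, and otherwise a uniformly random test MDP with sign $b$. The law $P_b$ of the dataset depends only on $b$, and
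\[
\mathrm{KL}(P_1\,\|\,P_{-1})=n\omega\kappa\ln\frac{1+\kappa}{1-\kappa}\le4n\omega\kappa^2=\tfrac12 .
\]
By Pinsker's inequality, $\mathrm{TV}(P_1,P_{-1})\le\frac12$. Hence, for any learner,
\[
\Pr[\hat b(\hat\pi)=b]\ge\tfrac12\big(1-\mathrm{TV}(P_1,P_{-1})\big)\ge\tfrac14 .
\]
Given $b$, the choice of MDP is independent of $\hat\pi$. So by the two cases, conditionally on $\hat b(\hat\pi)=b$ the loss is at least $\Gamma$ with probability at least $\frac18$. Overall this happens with probability at least $\frac1{32}$, and the same must then hold for some fixed member of the family.

Finally, $K(K-1)\ge H^2/800$ and $\gamma\ge0.95$. With Eq.~\eqref{eq:unit} and $\Vmax=H$, this gives $\Gamma\ge cH^2\Vmax\sqrt{C_0/n}$ for an absolute constant $c>0$. \qed

\end{document}
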